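# The two-thirds limit for uniqueness tests in phase retrieval with disconnected support

Claude

*Autonomous unpublished manuscript*

It is shown that, on a union of two or more disjoint intervals filling more than two thirds of its convex hull, a dense set of complex functions have ambiguous phase although the transforms of their parts share no nonreal zeros. The constant is sharp for every number of intervals. For sampled complex signals, the same limit applies asymptotically to every uniqueness test that is a polynomial in the samples, without conjugates. For two blocks of samples, such a test exists precisely when the gap reaches the mean of the block lengths, to within one sample.

## INTRODUCTION

Phase retrieval asks for a function $f$ when only the modulus of

$$F(w)=\int f(x)e^{-iwx}\,dx$$

is known for real $w$. Throughout, $f$ is a complex-valued, square-integrable function of one variable with compact support. Hofstetter[1] and Walther[2] showed that the competing solutions arise by flipping nonreal zeros of $F$.

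Greenaway[3] proposed that a gap in the support should remove this freedom. Crimmins and Fienup[4] observed that infinitely many flips together can preserve a gap. They then proved a criterion that allows for this.[5] Suppose that $f$ is supported on intervals $I_1,\dots,I_N$ and is not identically zero on any of them. Suppose also that each difference set $I_j-I_k$, $j\ne k$, is disjoint from all the others, including those with equal indices. If the transforms of the $N$ parts have no common nonreal zero, then $f$ is essentially the only solution supported on these intervals.

This separation condition requires much empty space. For two intervals, the gap must exceed the longer one, and the same requirement appears in later work on imaging separated objects.[6,7] For $N$ intervals, adding the lengths of the disjoint difference sets shows that the support fills at most a fraction $N/(N^2-N+1)$ of its convex hull.

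Generic uniqueness needs much less. Jaganathan, Oymak, and Hassibi[8] proved that almost every sampled signal whose support is not an arithmetic progression is unique among signals that are at least as sparse. Edidin[9] gave a general criterion for uniqueness of this kind. These results use real algebraic geometry and do not say whether a condition such as coprimality excludes the exceptions. In the other direction, Novikov and Xu[10] recently constructed large families of ambiguous functions from finite-difference operators.

In this paper we ask how much empty space a criterion of the Crimmins–Fienup type requires. The answer is one third of the convex hull, however the intervals are arranged. The counterexamples come from the real zeros of the transform, which cannot be flipped and play no part in the criterion. For sampled signals the obstruction applies to every polynomial test. We also find exactly which two-block supports have such a test, and show that every support that is at most half filled, and lies on no coarser grid, has one.

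## EQUIVALENT SOLUTIONS AND TESTS

A *solution* for $f$ is a function $g$ with $|G|=|F|$ on the real line. It is *equivalent* to $f$ if $g(x)=Cf(x+c)$ or $g(x)=C\overline{f(c-x)}$, with $c$ real and $|C|=1$.

Let $A=I_1\cup\dots\cup I_N$, where $N\ge2$ and the $I_j$ are disjoint compact intervals of positive length. Write $|A|$ for its measure, and call

$$\rho(A)=|A|/\operatorname{diam}A$$

its *filling factor*. A function $f\in L^2(A)$ is *ambiguous* if it has an inequivalent solution in $L^2(A)$.

Let $f_j$ be the restriction of $f$ to $I_j$, and put $F_J=\sum_{j\in J}F_j$. We call $f$ *totally coprime* if no $f_j$ is identically zero and if $F_J$ and $F_{J'}$ have no common nonreal zero whenever $J$ and $J'$ are disjoint and nonempty. This implies the hypothesis on zeros in Ref. 5 and coincides with it for $N=2$.

For sampled signals, the support is a set $S$ of $n\ge2$ integers with $\min S=0$ and $\max S=L$. We identify $\mathbb C^S$ with the polynomials $p(z)=\sum_{s\in S}p[s]z^s$ and put

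$$p^*(z)=\overline{p(1/\bar z)},\qquad p^\dagger(z)=z^Lp^*(z).$$

A solution for $p$ is a Laurent polynomial $q$ with $qq^*=pp^*$. It is equivalent to $p$ if it equals $Cz^jp$ or $Cz^jp^*$ with $|C|=1$. The signal $p$ is ambiguous if it has an inequivalent solution in $\mathbb C^S$. When $p[0]p[L]\ne0$, any equivalent solution in $\mathbb C^S$ has the form $Cp$ or $Cp^\dagger$.

**Definition:** A *test* for $S$ is a nonzero polynomial $\Delta$ in the $n$ complex variables $p[s]$ such that no $p$ with $\Delta(p)\ne0$ is ambiguous.

For two separated blocks, the resultant of the blocks times the product of the samples is a test. Any finite list of generically true conditions saying that certain samples, resultants, or discriminants are nonzero can likewise be combined into one polynomial. Conjugated samples are deliberately excluded. If they were allowed, the existence of a test would only restate generic uniqueness.

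## THE THEOREMS

**Theorem 1:**

(a) Suppose that $|A-A|<3|A|$, as is the case whenever $\rho(A)>2/3$. Then the functions that are both totally coprime and ambiguous are dense in $L^2(A)$.

(b) For every $N\ge2$ and $\varepsilon>0$, there is a union $A$ of $N$ intervals with $\rho(A)>2/3-\varepsilon$ on which no totally coprime function is ambiguous.

For example, part (a) applies to $[0,1]\cup[2,9]\cup[14,20]$, whose filling factor is $0.7$. Since $|A-A|\le2\operatorname{diam}A$, part (b) shows that the constant 3 is also sharp.

For sampled signals, coprimality can be replaced by any test, and the bound is exact.

**Theorem 2:** The support $S$ has no test if

$$\#(S-S)\le3n-4,$$

or if $\#(S-S)\le3n-3$ and $S\ne L-S$. For every $n\ge3$, the smallest diameter of an $n$-point support that has a test is

$$L=\left\lceil\frac{3n-4}{2}\right\rceil .$$

In particular, if every signal whose support is exactly $S$ is unambiguous, then $n\le(2L+4)/3$, because $\prod_s p[s]$ is then a test.

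Now let $S$ consist of two blocks of lengths $n_1\ge n_2\ge1$, with $m\ge1$ empty positions between them:

$$S=\{0,\dots,n_1-1\}\cup\{n_1+m,\dots,L\},\qquad n=n_1+n_2,\quad L=n+m-1.$$

The separation condition is $m\ge n_1-1$. The next theorem replaces the longer length by the mean length.

**Theorem 3:** This support has a test if and only if

$$2m\ge n_1+n_2-1\qquad\text{or}\qquad n_1=n_2=m+1.$$

When one block is much shorter than the other, about half the classical gap therefore suffices, even though the cross-correlation terms overlap the central term. Coprimality alone need not suffice in this range. For instance, $S=\{0,1,2,3,6\}$ has a test, but $(1+2z^3)(1+3z^3)$ has coprime blocks and the inequivalent solution $(2+z^3)(1+3z^3)$.

At lower filling factors the arrangement of the samples no longer matters.

**Theorem 4:**

(a) Let $n\ge3$ and $\gcd S=1$. There is a nonzero polynomial $\Delta$ on $\mathbb C^S$ such that, if $\Delta(p)\ne0$, every inequivalent solution for $p$, on any finite support, has at least $L/2+1$ nonzero samples. If $L\ge2n-2$, this $\Delta$ is a test for $S$.

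(b) For every even $n\ge6$, there is an $n$-point support with $\gcd S=1$ and $L=2n-5$ that has no test.

The construction of ambiguous signals is given in Appendix A, and the theorems are proved in Appendices B–E.

## CONCLUSIONS

The two equal intervals allowed by Crimmins and Fienup already approach the largest filling factor at which their criterion can hold. Neither a different arrangement nor total coprimality permits a filling factor above two thirds. The density of the counterexamples does not conflict with generic uniqueness. It shows that common zeros no longer account for the exceptions.

For large sampled supports with $\gcd S=1$, a test always exists below filling factor $1/2$ and never exists above $2/3$. Both constants are sharp. Between them the answer depends on the shape of the support. Theorem 3 settles the case of two blocks, and the general classification is left open.

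Theorems 3 and 4 concern sampled signals only, and they do not provide an efficient way to evaluate the tests. No claim is made for real or nonnegative objects.

## APPENDIX A. AMBIGUITY FROM REAL ZEROS

Real zeros of the transform correspond to zeros of $p$ on the unit circle. Call nonzero points $\zeta_1,\dots,\zeta_k$ *independent* if the evaluation map $\mathbb C^S\to\mathbb C^k$ at these points is onto.

Suppose that $p\in\mathbb C^S$ has $L$ distinct nonzero roots. Only the constant multiples of $p$ vanish at all of them, so evaluation at these roots has rank $n-1$. Thus some $n-1$ of the roots are independent. This applies to $1+z^L$, whose roots lie on the unit circle. Since the discriminant is therefore not identically zero, it also applies to a dense set of $p$.

**Lemma 1:** Let $b^0\in\mathbb C^S$ vanish at $k\le n-1$ independent points of the unit circle. Assume that $k\le n-2$ or $S\ne L-S$. Let $\Delta$ be a nonzero polynomial. Then there is a $b\in\mathbb C^S$, arbitrarily close to $b^0$, such that

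1. $b$ vanishes at $k$ independent points of the unit circle;
2. $\Delta(b)\ne0$, and $b[s]\ne0$ for all $s\in S$;
3. $b^\dagger$ is not a constant multiple of $b$.

*Proof.* Multiply $\Delta$ by $\prod_s p[s]$. The independent $k$-tuples form the complement of a proper algebraic subset of $(\mathbb C\setminus\{0\})^k$, which is connected. The set

$$E=\{(z_1,\dots,z_k,b):\ z_1,\dots,z_k\text{ independent},\ b(z_1)=\dots=b(z_k)=0\}$$

is a holomorphic vector bundle of rank $n-k$ over it. Hence $E$ is a connected complex manifold. By the remark above, its projection to $\mathbb C^S$ has dense image. Thus $\Delta(b)$ is a holomorphic function on $E$ that is not identically zero.

Near the given point $(\zeta_1,\dots,\zeta_k,b^0)$, use coordinates $z_j=\zeta_je^{i\theta_j}$ together with holomorphic coordinates on the fibers. A holomorphic function that vanishes in this neighborhood whenever all the $\theta_j$ are real vanishes identically. This gives conditions 1 and 2.

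If $S\ne L-S$, condition 3 follows by comparing supports. Otherwise the fiber containing $b$ has dimension at least two. Suppose that condition 3 fails throughout a neighborhood of $b$ in this fiber. Choose $b'$ in that neighborhood, linearly independent of $b$, and write $b^\dagger=Cb$ and $b'^\dagger=C'b'$, with $C,C'\ne0$. For all small complex $t$,

$$(b+tb')^\dagger=Cb+\bar tC'b'$$

must be a multiple of $b+tb'$. This requires $\bar tC'=tC$ for all such $t$, which is impossible. A small move within the fiber therefore gives all three conditions. ∎

The next lemma uses the familiar device of writing two solutions as a sum and a difference (see, for example, Ref. 11). The additional observation is that each independent real zero removes one of the resulting equations.

**Lemma 2:** Let $b$ satisfy conditions 1–3. For a nonempty $V\subseteq S$, put

$$\Lambda=(V-S)\cup(S-V),\qquad \kappa=2\,\#V+k-\#\Lambda. \tag{1}$$

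Suppose that $\kappa\ge2$, or that $\kappa\ge1$ and $V\ne S$. Then there are ambiguous $p$ with $\Delta(p)\ne0$ arbitrarily close to $b$.

*Proof.* The Laurent polynomials $h$ supported in $\Lambda$ with $h^*=h$ form a real vector space $H$ of dimension $\#\Lambda$.

Fix $v\in V$. As $u$ ranges over $\mathbb C^S$, the polynomial $z^vu^*$ takes arbitrary complex values at the $k$ given zeros of $b$. Therefore $z^vu^*+z^{-v}u\in H$ takes arbitrary real values there. It follows that the subspace $H_0\subseteq H$ vanishing at these points has dimension $\#\Lambda-k$.

The real-linear map

$$a\longmapsto ab^*+a^*b$$

sends $\mathbb C^V$ into $H_0$, so its kernel has real dimension at least $\kappa$. The kernel meets $\mathbb Cb$ in $i\mathbb Rb$ if $V=S$, and in $\{0\}$ otherwise. It therefore contains some $a\notin\mathbb Cb$.

For small real $t>0$, put

$$p=b+ta,\qquad q=b-ta.$$

Then $pp^*-qq^*=2t(ab^*+a^*b)=0$. By continuity, $\Delta(p)\ne0$ and $p[0]p[L]\ne0$. Since $p$ and $q$ are linearly independent, $q\ne Cp$. If $q=Cp^\dagger$ with $|C|=1$ held along a sequence $t\to0$, passing to a convergent subsequence of the constants would contradict condition 3. Thus $p$ is ambiguous for all small $t>0$. ∎

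## APPENDIX B. PROOF OF THEOREM 1

### Part (a)

For $h>0$, let $S_0$ be the set of integers $s$ with $[sh,(s+1)h]\subseteq A$, and let $n_0=\#S_0$. As $h\to0$, we have $hn_0\to|A|$, and the step functions on these cells approximate any given member of $L^2(A)$.

It is therefore enough to approximate one such step function $\varphi$, with $h$ so small that every $I_j$ contains a cell and

$$|A-A|\le(3n_0-2)h.$$

Translate so that $\min S_0=0$. Let $P\in\mathbb C^{S_0}$ have the values of $\varphi$ as its coefficients. By Appendix A, we may fix points $\omega_1,\dots,\omega_{n_0-1}$ on the unit circle that are independent for $S_0$.

Divide each cell into $M$ equal cells. The new index set is

$$S=MS_0+\{0,\dots,M-1\},\qquad n=Mn_0.$$

For each $d\in S-S$, the set $A-A$ contains $[dh/M,(d+1)h/M]$. Hence

$$\#(S-S)\le M(3n_0-2). \tag{2}$$

On the fine grid, $\varphi$ is represented by

$$P_M(z)=P(z^M)\frac{z^M-1}{z-1}.$$

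We first give this polynomial many zeros on the unit circle by a correction that is small in $L^2$. Let $R$ be a positive integer with $M>2R$. Below, $K$ denotes constants independent of $M$ and $R$.

Let $Z$ be the set of all $M$th roots of the $\omega_j$. Every $e\in\mathbb C^S$ has a unique expression

$$e(z)=\sum_{t=0}^{M-1}z^te_t(z^M),\qquad e_t\in\mathbb C^{S_0}.$$

For fixed $j$, the matrix $(\zeta^t)$, where $\zeta^M=\omega_j$ and $0\le t<M$, is $\sqrt M$ times a unitary matrix. Prescribing $e$ on $Z$ thus amounts to prescribing the numbers $e_t(\omega_j)$. For each $t$, these can be attained by a fixed right inverse of evaluation at the $\omega_j$. Consequently $Z$ is independent for $S$, and any values on $Z$ are attained by some $e$ with

$$\sum_s|e[s]|^2\le\frac KM\sum_{\zeta\in Z}|e(\zeta)|^2. \tag{3}$$

With arguments taken in $(-\pi,\pi]$, let

$$Z'=\{\zeta\in Z:|\arg\zeta|\ge2\pi R/M\},\qquad k=\#Z'.$$

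The roots of each $\omega_j$ are spaced by $2\pi/M$, so

$$(n_0-1)(M-2R)\le k\le n-M\le n-2. \tag{4}$$

Since $|P_M(\zeta)|\le K/|\arg\zeta|$, we also have

$$\sum_{\zeta\in Z'}|P_M(\zeta)|^2\le KM^2\sum_{l\ge R}l^{-2}\le KM^2/R.$$

Choose $e$ as in (3), equal to $P_M$ on $Z'$ and to zero on $Z\setminus Z'$. Then $b^0=P_M-e$ vanishes on $Z'$. The squared $L^2$ distance between its step function and $\varphi$ is

$$\frac hM\sum_s|e[s]|^2\le K/R.$$

Choose $R$ to make this as small as desired. By (2) and (4), the quantity in (1), with $V=S$, satisfies

$$\kappa\ge2Mn_0+(n_0-1)(M-2R)-M(3n_0-2)=M-2R(n_0-1).$$

Now choose $M$ so large that $\kappa\ge2$.

For $p\in\mathbb C^S$, let $p_J$ be the part indexed by the cells in $\bigcup_{j\in J}I_j$. Let $\Delta$ be the product of all the samples and of the resultants of all pairs $p_J,p_{J'}$ with $J,J'$ disjoint and nonempty. Here each polynomial is first divided by its lowest power of $z$. No such resultant is identically zero: once $p_J$ is fixed, $p_{J'}$ need only avoid finitely many hyperplanes.

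Lemmas 1 and 2 give a signal $p$, arbitrarily close to $b^0$, with $\Delta(p)\ne0$ and with an inequivalent solution $q\in\mathbb C^S$. Let $f$ and $g$ be their step functions. Then

$$F_J(w)=\frac{1-e^{-iwh/M}}{iw}\,p_J(e^{-iwh/M}),$$

and similarly for $g$. The first factor has only real zeros, so $f$ is totally coprime. Also, $|F|=|G|$ on the real line.

The supports of $f$ and $g$ have the same convex hull. An equivalence between them would therefore use either no shift or the reflection about the midpoint of that hull. It would give $q=Cp$ or $q=Cp^\dagger$, both of which are excluded. Thus $f$ is ambiguous.

### Part (b)

For small $\eta>0$, start with $[0,1]\cup[2+\eta,3+\eta]$. Split $[0,1]$ into $N-1$ intervals by deleting $N-2$ short open intervals. The resulting set $A$ has filling factor as close to $2/3$ as desired.

If $f\in L^2(A)$ is totally coprime, its restrictions to $[0,1]$ and $[2+\eta,3+\eta]$ are nonzero, and their transforms have no common nonreal zero. These two intervals satisfy the separation condition. The result of Ref. 5 stated in the Introduction shows that $f$ is not ambiguous. ∎

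## APPENDIX C. PROOF OF THEOREM 2

Let $\Delta$ be any nonzero polynomial. Apply Lemmas 1 and 2 with $b^0=1+z^L$ and $V=S$. Take $k=n-2$ under the first hypothesis and $k=n-1$ under the second. In either case,

$$\kappa=2n+k-\#(S-S)\ge2,$$

so $\Delta$ is not a test.

If $S$ has a test, it follows that $2L+1\ge\#(S-S)\ge3n-3$. This is the asserted lower bound on $L$.

For equality, take two blocks with $(n_1,n_2,m)=(r,r,r-1)$ if $n=2r$, and $(r+1,r,r)$ if $n=2r+1$. The diameters are $3r-2$ and $3r$. These supports have tests by the sufficiency part of Appendix D, which does not use Theorem 2. ∎

## APPENDIX D. PROOF OF THEOREM 3

### Necessity

Suppose that neither condition holds. Then $2m\le n-2$, and

$$\#(S-S)\le2L+1=2n+2m-1\le3n-3.$$

If $n_1\ne n_2$, then $S\ne L-S$. If $n_1=n_2$, then $m\le n_1-2$, and the bound improves to $3n-5$. In both cases the first assertion of Theorem 2 applies.

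### Sufficiency

It is convenient to regard polynomials as homogeneous forms in $(y,z)$, recovered by setting $y=1$. For a form $u$ of any degree, put $u^\dagger(y,z)=\overline{u(\bar z,\bar y)}$. With $r=n_2+m$ and $s=n_1+m$, write

$$p=y^rp_1+z^sp_2,\qquad q=y^rq_1+z^sq_2,$$

where $p_i$ and $q_i$ have degree $n_i-1$.

Assume that all samples of $p$ are nonzero and that $p_1,p_2$ are coprime. This excludes only the zeros of a nonzero polynomial $\Delta_0$. We shall show that the remaining ambiguous $p$ lie in a proper algebraic subset of $\mathbb C^S$.

Let $q$ be an inequivalent solution, and define

$$D_{ij}=p_ip_j^\dagger-q_iq_j^\dagger,\qquad W=p_1q_2-p_2q_1.$$

The form $W$, of degree $n-2$, is nonzero, since otherwise coprimality would give $q=Cp$. Direct expansion gives

$$D_{12}D_{21}-D_{11}D_{22}=WW^\dagger, \tag{5}$$

$$p_1D_{2j}-p_2D_{1j}=-q_j^\dagger W,\qquad j=1,2. \tag{6}$$

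The equation $pp^\dagger=qq^\dagger$ reads

$$y^{r+s}D_{12}+(yz)^rD_{11}+(yz)^sD_{22}+z^{r+s}D_{21}=0.$$

Since $s\ge r$, it follows that

$$D_{12}=z^r\alpha,\qquad D_{21}=y^r\beta,\qquad D_{11}=-y^s\alpha-(yz)^{s-r}D_{22}-z^s\beta. \tag{7}$$

Here $\beta=\alpha^\dagger$, and both forms have degree $\delta-1$, where

$$\delta=n_1-m-1.$$

If $\delta\le0$, they must be zero.

**Case I: $\alpha=0$.**

We exclude this case by the argument used for two intervals in Ref. 5. For $y=1$ and $|z|=1$, Eqs. (7) give

$$p_1\bar p_2=q_1\bar q_2,\qquad |p_1|^2+|p_2|^2=|q_1|^2+|q_2|^2.$$

Hence

$$(|q_2|^2-|p_2|^2)(|q_2|^2-|p_1|^2)=0,$$

and one of these two trigonometric polynomials vanishes identically.

If it is the first, then $D_{22}=0$, and (5) gives $W=0$, a contradiction. If it is the second, comparison of degrees gives $n_1=n_2$. Then $q^\dagger\in\mathbb C^S$ is an inequivalent solution with blocks $q_2^\dagger,q_1^\dagger$. For this solution $D_{12}=D_{11}=0$, and (5) gives the same contradiction.

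In particular, $\Delta_0$ is a test whenever $\delta\le0$. This includes $n_1=n_2=m+1$.

**Case II: $\alpha\ne0$.**

Let $\gamma=\gcd(\alpha,\beta,D_{22})$, and let $c\le\delta-1$ be its degree. We allow $D_{22}=0$.

We claim that $\gamma$ is also the greatest common divisor of the four $D_{ij}$. It divides them by (7). Conversely, let a power $\ell^e$ of a linear form divide all four. Then it divides $z^r\alpha$, $y^r\beta$, and $y^s\alpha+z^s\beta$. If $\ell$ is not proportional to $z$, it follows that $\ell^e$ divides $\alpha$ and then $\beta$. If $\ell$ is proportional to $z$, it divides $\beta$ and then $\alpha$. This proves the claim.

Let $U$ be the vector space of pairs of forms $(u_1,u_2)$, of degrees $n_1-1$ and $n_2-1$, such that

$$W\ \text{ divides }\ u_1D_{2j}-u_2D_{1j},\qquad j=1,2. \tag{8}$$

By (6), $(p_1,p_2)\in U$. For any $(u_1,u_2)\in U$, put $v=p_1u_2-p_2u_1$. The identity

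$$vD_{ij}=u_i(p_1D_{2j}-p_2D_{1j})-p_i(u_1D_{2j}-u_2D_{1j})$$

shows that $W$ divides every $vD_{ij}$, and hence divides $v\gamma$. Thus $v$, a form of degree $n-2$, is divisible by the fixed form $W/\gcd(W,\gamma)$, whose degree is at least $n-2-c$. Such forms $v$ span a space of dimension at most $c+1$. By coprimality, the kernel of $(u_1,u_2)\mapsto v$ is spanned by $(p_1,p_2)$. Therefore

$$\dim U\le c+2. \tag{9}$$

We now count the possible spaces $U$, using complex dimensions. Discard the relation $\beta=\alpha^\dagger$, and use (7) to define the $D_{ij}$ from a triple $(\alpha,\beta,D_{22})$. Let $X_c$ be the set of pairs of projective classes

$$\bigl([\alpha:\beta:D_{22}],[W]\bigr)$$

with the following properties:

- $\alpha$ and $\beta$ are nonzero, and $\gcd(\alpha,\beta,D_{22})$ has degree $c$;
- $D_{12}D_{21}-D_{11}D_{22}$ is nonzero and is divisible by the form $W$ of degree $n-2$;
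- the space $U$ defined by (8) satisfies (9).

This is a constructible set. The common divisor depends on $c$ projective parameters. The three cofactors have at most $2(\delta-c)+(2n_2-1)$ coefficients, taken up to a common scalar. Each triple allows only finitely many $[W]$. Hence

$$\dim X_c\le2\delta+2n_2-2-c.$$

The union of the corresponding spaces $U$ is therefore a constructible subset of $\mathbb C^S$ of dimension at most

$$\dim X_c+c+2\le2\delta+2n_2=2n-2m-2.$$

By (5), (6), and (9), every ambiguous $p$ with $\Delta_0(p)\ne0$ lies in one of these finitely many sets. If $2m\ge n-1$, their dimensions are less than $n$, so some nonzero polynomial $\Delta_1$ vanishes on all of them. Then $\Delta_0\Delta_1$ is a test. ∎

## APPENDIX E. PROOF OF THEOREM 4

### Part (a)

We use the monodromy theorem behind Harris's uniform-position principle.[12] For an irreducible complex curve spanning a projective space of dimension at least two, the monodromy group of a general hyperplane section is the full symmetric group on its points.

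Since $\gcd S=1$, the map $z\mapsto[z^s]_{s\in S}$ is birational onto such a curve in $\mathbb P^{n-1}$. Its general hyperplane sections correspond to the roots of general polynomials in $\mathbb C^S$. It follows that

$$Y=\{(p,z_1,\dots,z_L):\ p[0]p[L]\ne0,\ z_1,\dots,z_L\text{ are distinct roots of }p\}$$

is a connected covering of a Zariski-open subset of $\mathbb C^S$. Thus $Y$ is irreducible and has dimension $n$.

For each nonempty $T\subseteq\{0,\dots,L\}$, let $r(T)$ be the maximum rank on $Y$ of the matrix

$$(z_i^t)_{1\le i\le L,\ t\in T}.$$

Then $r(T)\le\#T$ and $r(S)=n-1$. Permuting the roots preserves $Y$. Hence every choice of $r(T)$ rows contains a minor of order $r(T)$ that is not identically zero on $Y$.

Choose one such minor for each $T$ and each choice of rows. Their zero sets have dimension less than $n$, so their projections to $\mathbb C^S$ lie in the zero set of a nonzero polynomial $\Delta$. Include $p[0]p[L]$ and the discriminant as factors of $\Delta$.

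If $\Delta(p)\ne0$, any $r(T)$ rows of the matrix span its row space. A polynomial supported in $T$ that vanishes at $r(T)$ roots of $p$ therefore vanishes at all $L$ roots, and is a constant multiple of $p$.

Let $q$ be an inequivalent solution, shifted to have lowest exponent zero, and let $T$ be its support. Then $q$ has degree $L$, and $qq^\dagger=pp^\dagger$. Each root of $p$ is a root of $q$ or of $q^\dagger$, and neither of these is a constant multiple of $p$. Hence

$$L\le(r(T)-1)+(r(L-T)-1)\le2\,\#T-2.$$

This proves the first assertion. If $q\in\mathbb C^S$, the same argument with $S$ in place of $T$ gives

$$L\le(n-2)+(n-1)=2n-3.$$

Thus $\Delta$ is a test when $L\ge2n-2$.

### Part (b)

Write $n=2d+2$, and put

$$V=\{d,\dots,3d-1\},\qquad S=\{0\}\cup V\cup\{4d-1\}.$$

Then $\gcd S=1$ and $L=4d-1=2n-5$. The set $\Lambda$ in (1) lies in $[-(3d-1),3d-1]$. With $k=n-2=2d$, we obtain

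$$\kappa\ge4d+2d-(6d-1)=1.$$

Since $V\ne S$, Lemmas 1 and 2, applied with $b^0=1+z^L$, show that no nonzero polynomial is a test. ∎

## REFERENCES

1. E. M. Hofstetter, "Construction of time-limited functions with specified autocorrelation functions," IEEE Trans. Inf. Theory **IT-10**, 119–126 (1964).
2. A. Walther, "The question of phase retrieval in optics," Opt. Acta **10**, 41–49 (1963).
3. A. H. Greenaway, "Proposal for phase recovery from a single intensity distribution," Opt. Lett. **1**, 10–12 (1977).
4. T. R. Crimmins and J. R. Fienup, "Ambiguity of phase retrieval for functions with disconnected support," J. Opt. Soc. Am. **71**, 1026–1028 (1981).
5. T. R. Crimmins and J. R. Fienup, "Uniqueness of phase retrieval for functions with sufficiently disconnected support," J. Opt. Soc. Am. **73**, 218–221 (1983).
6. B. Leshem et al., "Direct single-shot phase retrieval from the diffraction pattern of separated objects," Nat. Commun. **7**, 10820 (2016).
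7. B. Leshem, O. Raz, A. Jaffe, and B. Nadler, "The discrete sign problem: uniqueness, recovery algorithms and phase retrieval applications," arXiv:1604.06933.
8. K. Jaganathan, S. Oymak, and B. Hassibi, "Sparse phase retrieval: uniqueness guarantees and recovery algorithms," arXiv:1311.2745, Theorem II.1.
9. D. Edidin, "The geometry of ambiguity in one-dimensional phase retrieval," arXiv:1811.06963, Theorem 5.1.
10. R. G. Novikov and T. Xu, "On phase retrieval for continuous and discrete Fourier transforms," arXiv:2604.25662.
11. A. S. Bandeira, J. Cahill, D. G. Mixon, and A. A. Nelson, "Saving phase: injectivity and stability for phase retrieval," arXiv:1302.4618.
12. E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves*, Vol. I (Springer, New York, 1985), Chap. III, Sec. 1.
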